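# The Worst Geometry for First Arrival Position Channels: A Sharp Zero-Drift Inequality in the Plane and Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first arrival position (FAP) channel, the input is the point where a molecule is released and the output is the point where it is absorbed. We ask how small the capacity $C$ can be made by shaping a compact transparent transmitter $K$ and a bounded fluid region $\Omega\supset K$ whose boundary is the receiver. In the plane, with zero drift and $\partial\Omega$ of zero area, we prove $C\ge\log(|\Omega|/|\Omega\setminus K|)$. Thus concentric disks are the worst geometry for given areas. This follows from a sharp inequality between Shannon capacity and electrostatic capacity. If also $K$ is connected and $\Omega$ is smooth and simply connected, the electrostatic capacity determines $C$ to within $\log\pi$ nats. In dimension $d+1$, for every constant drift, we prove that $C$ is at most $11d$ nats below the large-aperture formula for parallel plates with the same cross-section and gap volume. At zero drift, concentric balls are therefore extremal up to a constant depending only on the dimension. Their exact extremality above two dimensions remains open.

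## I. Introduction

A diffusing molecule retains some memory of where it started, and an absorbing surface can read that memory from the point of impact. How much survives depends on the shapes of the source and the surface. This paper asks which shapes preserve the least.

### A. Background on FAP Channels

FAP densities for flat receivers were derived in [2], [3]. Lee, Lo, Wu and Hsieh [1] expressed the density for a general receiver as the normal derivative of a Green's function. They then bounded the capacity of the vertically-drifted FAP (VDFAP) channel, in which the transmitter and receiver are parallel hyperplanes.

Other work treats the zero-drift Cauchy channel [4]–[6], the high-power expansion of VDFAP capacity [7], and the support of optimal inputs [8]. All these capacity results concern additive noise, a structure that general geometries lack. To our knowledge, the following question has not been considered:

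> Among all transmitters and receivers of given sizes, which pair has the least FAP capacity?

Carleman [9] answered the corresponding question for the electrostatic capacity of planar condensers. Electrostatics also governs concentration sensing [10], and Jafarpour [11] recently showed that spheres are the worst monitoring instruments of a given volume. Those sensing results concern estimation errors rather than Shannon capacity.

### B. Main Results of this Work

- **A sharp planar inequality.** For smooth planar domains at zero drift, $e^{-C}+e^{-4\pi/\kappa}\le1$, where $\kappa$ is the electrostatic capacity defined in (3) (Theorem 1). Hence concentric disks minimize $C$ for given areas, however many pieces the receiver has (Corollary 1).
- **A reverse inequality.** If also $K$ is connected and $\Omega$ is simply connected, then $\frac12+\frac{\kappa}{4\pi}\le e^C\le1+\frac\kappa4$ (Theorem 2).
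- **A bound in every dimension.** For every constant drift and every bounded $\Omega$, the VDFAP noise entropy gives a lower bound on capacity, with a loss of $11d$ nats (Theorem 3). At zero drift, concentric balls are asymptotically extremal as the volume ratio tends to $0$ or $1$ (Corollary 2).

The planar proofs use two existing tools. One is Kulikov's Hardy-space inequality [12], which adapts a method of Nicola and Tilli [13]. The other is Baernstein's star function [14]. Theorem 3 uses an arcsine inequality for arbitrary graphs. Its proof borrows the device of splitting a path into two independent halves from Sparre Andersen-type persistence arguments, such as that of [15].

### C. Organization of this Paper

Section II sets up the model, and Section III treats the plane. Section IV estimates absorption times, from which Section V derives the bounds in every dimension. Section VI gives numerical values and Section VII concludes. Three technical proofs are in the appendices.

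## II. System Model

### A. Physical Model

The fluid occupies a bounded open set $\Omega\subset\mathbb R^{\mathrm D}$, where $\mathrm D=d+1\ge2$. We scale time so that the variance rate is one, and align the last axis with the constant drift. A molecule released at $\mathbf x$ follows
$$\mathbf X_t=\mathbf x+(\boldsymbol B_t,\;W_t+ut),\qquad u\ge0,$$
where $\boldsymbol B$ and $W$ are independent standard Brownian motions in $\mathbb R^d$ and $\mathbb R$. It is absorbed at the first exit time $\tau$ from $\Omega$. We write $\omega_{\mathbf x}$ for the law of $\mathbf Y=\mathbf X_\tau$.

Lebesgue measure is denoted by $|\cdot|$, relative entropy by $\mathrm{KL}$, and logarithms are natural.

### B. Communication Model

The transmitter is a nonempty compact set $K\subset\Omega$. As in [1], molecules pass through it freely, and the receiver measures $\mathbf Y$ exactly. The capacity per molecule is
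$$C=C(K,\Omega)=\sup I(\mathbf X_0;\mathbf Y),$$
where the supremum is over laws of $\mathbf X_0$ on $K$. We use three standard facts.

- **(F1)** For every probability measure $Q$, we have $C\le\sup_{\mathbf x\in K}\mathrm{KL}(\omega_{\mathbf x}\|Q)$.
- **(F2)** If $\Omega\subset\Omega'$, then $C(K,\Omega)\ge C(K,\Omega')$. This follows from the strong Markov property and data processing.
- **(F3)** If $\mathrm D=2$ and $u=0$, then $C$ is unchanged by a continuous injection of $\overline\Omega$ that is conformal in $\Omega$.

### C. Two Reference Geometries

*Parallel plates.* At separation $\lambda$, the VDFAP noise is $\boldsymbol B_{T_\lambda}$, where $T_\lambda$ is the time at which $W_t+ut$ first reaches $\lambda$. Denote its differential entropy by $h_d(u,\lambda)$; a closed form for $d=2$ is in [1]. For a cubic aperture of area $S$, the large-aperture capacity formula is $\log S-h_d(u,\lambda)$.

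Put $t_0=\min\{\lambda^2,\lambda/u\}$, with $\lambda/0=\infty$. The first-passage law has $\mathbb E[1/T_\lambda]=\lambda^{-2}+u/\lambda\le2/t_0$. Conditioning on $T_\lambda$ and applying Jensen's inequality gives
$$h_d(u,\lambda)\ge\tfrac d2\,\mathbb E\log(2\pi eT_\lambda)\ge\tfrac d2\log t_0+d. \tag{1}$$

*Concentric balls.* Let $u=0$, let $\Omega$ be the unit ball, and let $K$ be the concentric ball of radius $\rho$. With respect to the uniform law $m$ on the sphere, $\omega_{\mathbf x}$ has density $P_{\mathbf x}(\mathbf y)=(1-\|\mathbf x\|^2)/\|\mathbf x-\mathbf y\|^{\mathrm D}$.

The function $\mathrm{KL}(\omega_{\mathbf x}\|m)$ is radial and subharmonic. By (F1), the uniform input on $\partial K$ is therefore optimal, and the capacity is
$$C^\circ_{\mathrm D}(\rho)=\int P_{\mathbf x}\log P_{\mathbf x}\,dm\quad(\|\mathbf x\|=\rho),\qquad C^\circ_2(\rho)=-\log(1-\rho^2). \tag{2}$$
The planar value follows because $\log|1-\bar z\zeta|$ is harmonic in $\zeta$.

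## III. Bounds on the Capacity of Planar Channels

In this section $\mathrm D=2$ and $u=0$, and $\mathbb D$ is the unit disk.

### A. Electrostatic Capacity

A *smooth domain* is a bounded connected open set bounded by finitely many disjoint smooth Jordan curves. Let $\Gamma_0$ be the outer curve, and let $\Gamma_j$, $j\ge1$, bound the holes.

Call a Lipschitz function $\phi$ on $\overline\Omega$ *admissible* if it equals $1$ on $K$, equals $0$ on $\Gamma_0$, and is constant on each other $\Gamma_j$. Define
$$\kappa=\operatorname{cap}(K,\Omega)=\inf_{\phi\text{ admissible}}\int_\Omega|\nabla\phi|^2. \tag{3}$$
This is the usual condenser capacity, with any holes treated as uncharged conductors.

The admissible functions form an affine space, whose closure in $H^1(\Omega)$ contains a unique minimizer $v$. Truncation gives $0\le v\le1$. The function $v$ equals $1$ almost everywhere on $K$, is harmonic off $K$, and is smooth up to each $\Gamma_j$, where it has a constant value $c_j$. Minimality gives
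$$\int_\Omega\nabla v\cdot\nabla\phi=\kappa\quad(\phi\text{ admissible}),\qquad \int_{\Gamma_j}\partial_nv\,ds=0\quad(j\ge1). \tag{4}$$
The second identity follows from the first by adding to $\phi$ a cutoff equal to $1$ near $\Gamma_j$.

Simply filling the holes with fluid can lower $\kappa$. The next lemma, proved in Appendix A, avoids this loss by first deforming the domain.

**Lemma 1 (Filling the Holes).** *Let $\Omega$ be a smooth domain and let $\varepsilon>0$. There is a continuous injection $F:\overline\Omega\to\overline{\mathbb D}$, conformal in $\Omega$, with $\operatorname{cap}(F(K),\mathbb D)\ge\kappa-\varepsilon$.*

### B. Lower Bound on Capacity

Our plan is to turn the optimal output law into an admissible function for (3).

**Lemma 2 (Output Laws in the Disk).** *Let $\Omega=\mathbb D$. Every input on $K$ has output law $|f|^2m$ for some $f$ holomorphic and zero-free near $\overline{\mathbb D}$, and*
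$$U(z):=\mathrm{KL}(\omega_z\,\|\,|f|^2m)=-\log\big[(1-|z|^2)|f(z)|^2\big],\qquad z\in\mathbb D. \tag{5}$$
*An optimal input exists, and every optimal input satisfies $U\le C$ on $K$.*

*Proof.* An input $\mu$ has output density $q=\int P_z\,d\mu(z)$, which is positive and real-analytic. Let $H$ be the harmonic extension of $\log q$, let $\tilde H$ be its conjugate, and set $f=e^{(H+i\tilde H)/2}$. By (2), $U=-\log(1-|z|^2)-H$, which is (5).

The mutual information is
$$I(\mu)=-\int\log(1-|z|^2)\,d\mu-\int q\log q\,dm.$$
It is weakly continuous, so it attains its maximum. Its derivative along $(1-\varepsilon)\mu+\varepsilon\delta_z$ at $\varepsilon=0$ is $U(z)-I(\mu)$. At a maximizer this is nonpositive for all $z\in K$. ∎

**Theorem 1 (Lower Bound on $C$).** *At zero drift, every smooth planar domain $\Omega$ and nonempty compact $K\subset\Omega$ satisfy*
$$e^{-C}+e^{-4\pi/\kappa}\le1, \tag{6}$$
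*where the second term is $0$ if $\kappa=0$. Equality holds for concentric disks.*

*Proof.* Assume $\kappa>0$. For $F$ as in Lemma 1, (F3) and (F2) give $C(K,\Omega)\ge C(F(K),\mathbb D)$. It therefore suffices to treat $\Omega=\mathbb D$. Since $K$ is not a single point, $C>0$.

Take $f$ and $U$ from an optimal input. Then $\|f\|_{H^2}=1$, $U\to\infty$ at the unit circle, and $\Delta U=4(1-|z|^2)^{-2}$. Kulikov's inequality [12, Theorem 3.1] states that every holomorphic $f$ with $\|f\|_{H^2}=1$ satisfies
$$\int_{\{(1-|z|^2)|f|^2>r\}}\frac{dx\,dy}{\pi(1-|z|^2)^2}\le\frac1r-1,\qquad 0<r\le1.$$
For each regular value $t>0$ of $U$, the divergence theorem now gives
$$\int_{\{U=t\}}|\nabla U|\,ds=\int_{\{U<t\}}\Delta U\le4\pi(e^t-1).$$

Let $G(t)=-\log(1-e^{-t})$, so that $G'(t)=-1/(e^t-1)$. By Lemma 2, the function $\phi=G(\max\{U,C\})/G(C)$ is admissible. The coarea formula yields
$$\kappa\le\int|\nabla\phi|^2\le\frac{4\pi}{G(C)^2}\int_C^\infty\frac{dt}{e^t-1}=\frac{4\pi}{G(C)}.$$
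This is (6). For concentric disks $\kappa=2\pi/\log(1/\rho)$, and (2) gives equality. ∎

**Corollary 1 (Concentric Disks Are the Worst Geometry).** *Let $\Omega\subset\mathbb R^2$ be bounded and open with $|\partial\Omega|=0$, and let $K\subset\Omega$ be compact with $|K|>0$. At zero drift,*
$$C(K,\Omega)\ge\log\frac{|\Omega|}{|\Omega\setminus K|}. \tag{7}$$
*Among smooth domains, equality holds exactly when $K$ and $\Omega$ are concentric disks.*

*Proof.* The set $\overline\Omega$ lies in smooth domains of area arbitrarily close to $|\Omega|$. To obtain them, join the components of a small neighborhood by thin corridors and smooth the result. By (F2), we may thus assume that $\Omega$ is a smooth domain.

We apply the symmetrization proof of Carleman's inequality. Extend $v$ by $c_j$ in the holes and by $0$ outside $\Gamma_0$. Let $v^\#(a)$ be its decreasing rearrangement as a function of area. The Pólya–Szegő inequality gives
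$$\kappa\ge4\pi\int_0^\infty a\,|(v^\#)'(a)|^2\,da.$$

Let $E$ be the set where $v^\#$ differs from $0$, $1$ and all the $c_j$. Then $E\subset[|K|,\infty)$ and $|E|\le|\Omega\setminus K|$. Moreover, $(v^\#)'=0$ almost everywhere off $E$. By Cauchy–Schwarz,
$$1=\Big(\int_E|(v^\#)'|\Big)^2\le\frac\kappa{4\pi}\int_E\frac{da}a\le\frac\kappa{4\pi}\log\frac{|\Omega|}{|K|}. \tag{8}$$
Hence $e^{-4\pi/\kappa}\ge|K|/|\Omega|$, and (6) gives (7). The equality case is proved in Appendix C. ∎

### C. Upper Bound on Capacity

For the reverse inequality we use (F1), taking $Q$ to be the normalized electrostatic charge on the receiver.

**Theorem 2 (Upper Bound on $C$).** *Let $\Omega$ be a simply connected smooth planar domain, and let $K\subset\Omega$ be compact and connected with more than one point. Put $s=4\pi/\kappa$. At zero drift,*
$$\frac12+\frac\kappa{4\pi}\le\frac1{1-e^{-s}}\le e^C\le\sum_{n\in\mathbb Z}\operatorname{sech}(ns)\le1+\frac\kappa4. \tag{9}$$
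*In particular, $0\le C+\log(1-e^{-s})\le\log\pi$.*

*Proof.* By (F3), take $\Omega=\mathbb D$. The component of $\mathbb D\setminus K$ adjoining the unit circle is conformally the cylinder
$$\{(\theta,y):\theta\in\mathbb R/2\pi\mathbb Z,\ 0<y<b\},\qquad b=2\pi/\kappa.$$
The unit circle corresponds to $y=0$, and the coordinates extend analytically across it. Let $Q=d\theta/2\pi$.

Appendix B shows that every $x\in K$ satisfies
$$\mathrm{KL}(\omega_x\|Q)\le\int p_0\log p_0\,dQ,\qquad p_0(\theta)=\sum_{n\in\mathbb Z}\frac{\cos n\theta}{\cosh nb}. \tag{10}$$
The Fourier series of Jacobi's function $\operatorname{dn}$ gives $p_0(\theta)=\frac{2\mathsf K}\pi\operatorname{dn}(\mathsf K\theta/\pi,k)$. Here the modulus $k$ has nome $e^{-b}$, and $\mathsf K$ is the complete elliptic integral.

Substitute $\varphi=\operatorname{am}(\mathsf K\theta/\pi)$, so that $d\varphi=\frac12p_0\,d\theta$. Then
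$$\begin{aligned}\int p_0\log p_0\,dQ&=\frac2\pi\int_0^{\pi/2}\log\Big(\frac{2\mathsf K}\pi\sqrt{1-k^2\sin^2\varphi}\Big)d\varphi=\log\frac{\mathsf K(1+\sqrt{1-k^2})}\pi\\&=\log\frac{p_0(0)+p_0(\pi)}2=\log\sum_{n\in\mathbb Z}\operatorname{sech}(2nb).\end{aligned}$$
With (F1), this proves the third inequality in (9). The second is Theorem 1, the first is $\coth(s/2)\ge2/s$, and the fourth compares the sum with an integral. The two ends of (9) have ratio at most $\pi$. ∎

The series bound is asymptotically attained by short segments. For $K=[-a,a]\subset\mathbb D$, the equiprobable input $\pm a$ has $f(z)=\sqrt{1-a^4}/(1-a^2z^2)$. By (5), it achieves $\log(1+a^2)$. As $a\to0$ we have $e^{-b}\sim a/2$, so the upper bound on $C$ is also asymptotic to $a^2$.

## IV. Properties of the Absorption Time

We now allow any $d\ge1$ and $u\ge0$. Let $A\subset\mathbb R^d$ be the projection of $K$ along the last axis. Assume $|A|>0$, and define the cross-section and the mean gap by
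$$S=|A|,\qquad\lambda=|\Omega\setminus K|/S. \tag{11}$$
As before, $t_0=\min\{\lambda^2,\lambda/u\}$.

Put $\gamma(\boldsymbol x)=\max\{z:(\boldsymbol x,z)\in K\}$ on $A$, and $\gamma=-\infty$ elsewhere. This function is upper semicontinuous. We use the input
$$\mathbf X_0=(\boldsymbol X,\gamma(\boldsymbol X)),\qquad\boldsymbol X\text{ uniform on }A. \tag{12}$$
In this section, paths are continued past $\tau$, and $T$ is an independent exponential time of rate $\alpha>0$.

### A. An Arcsine Inequality

Let $L_t$ be the time during $[0,t]$ that the molecule spends strictly above the graph of $\gamma$. For an infinite flat graph at zero drift, Lévy's arcsine law gives $\mathbb Ee^{-aL_T}=\sqrt{\alpha/(\alpha+a)}$. No graph gives a larger value.

**Lemma 3 (Arcsine Inequality).** *For the input (12) and every $a>0$,*
$$\mathbb Ee^{-aL_T}\le\sqrt{\alpha/(\alpha+a)}.$$

*Proof.* Drift can only increase $L_t$, so take $u=0$. Write $f_t(\boldsymbol x)=\mathbb E[e^{-aL_t}\mid\boldsymbol X=\boldsymbol x]$.

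Fix $\ell>0$. Let $\boldsymbol\xi_t$, $0\le t\le\ell$, be Brownian motion in $\mathbb R^d$ started from Lebesgue measure, independently of $W$. Its $\sigma$-finite path measure is stationary and reversible. Define
$$Z_t=W_t-\gamma(\boldsymbol\xi_t),\qquad\mathcal T=\{t\in[0,\ell]:\boldsymbol\xi_t\in A\},\qquad R_t=|\{t'\in[0,\ell]:Z_{t'}>Z_t\}|.$$

Given $\boldsymbol\xi$, two distinct times in $\mathcal T$ have equal values of $Z$ with probability zero. By Fubini's theorem, the occupation measure of $Z$ over $\mathcal T$ has no atoms for almost every path. Since $Z=+\infty$ off $\mathcal T$, the map $R$ carries Lebesgue measure on $\mathcal T$ to Lebesgue measure on $[\ell-|\mathcal T|,\ell]$. Hence
$$\int_{\mathcal T}e^{-aR_t}\,dt\le\frac{|\mathcal T|}\ell\int_0^\ell e^{-ar}\,dr.$$

Now integrate over paths. The integral of $|\mathcal T|$ is $S\ell$. Given $\boldsymbol\xi_t=\boldsymbol x\in A$, the two paths $r\mapsto(\boldsymbol\xi_{t\pm r},W_{t\pm r}-W_t)$ are independent Brownian motions. Thus $R_t$ is a sum of independent copies of $L_t$ and $L_{\ell-t}$ started at $\boldsymbol x$, and
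$$\int_A\int_0^\ell f_t(\boldsymbol x)f_{\ell-t}(\boldsymbol x)\,dt\,d\boldsymbol x\le S\int_0^\ell e^{-ar}\,dr.$$
Multiplying by $\alpha^2e^{-\alpha\ell}$ and integrating in $\ell$ gives
$$\frac1S\int_A\Big(\int_0^\infty\alpha e^{-\alpha t}f_t(\boldsymbol x)\,dt\Big)^2d\boldsymbol x\le\frac\alpha{\alpha+a}.$$
The lemma follows by Cauchy–Schwarz. ∎

### B. The Logarithmic Moment

A molecule that is above the graph and has not been absorbed must lie in the gap $\Omega\setminus K$. Comparing the two occupation times controls $\tau$.

**Lemma 4 (Logarithmic Moment).** *For the input (12), $\mathbb E\log(1+\tau/t_0)\le10$.*

*Proof.* Let $O$ be the time spent in $\Omega\setminus K$ during $[0,T]$. We first show that
$$\alpha\,\mathbb EO\le\sqrt{\alpha t_0/2}. \tag{13}$$
Write $\varphi_t$ for the centered Gaussian density with variance $t$ per coordinate. Then $\mathbb EO=\int_{\Omega\setminus K}V$, where
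$$V(\boldsymbol y,z)=\frac1S\int_0^\infty\!\!\int_Ae^{-\alpha t}\varphi_t(\boldsymbol y-\boldsymbol x)\,\varphi_t(z-\gamma(\boldsymbol x)-ut)\,d\boldsymbol x\,dt.$$
Bounding the last factor by $(2\pi t)^{-1/2}$ gives $V\le1/(S\sqrt{2\alpha})$. Therefore $\alpha\mathbb EO\le\sqrt{\alpha\lambda^2/2}$.

If $u>0$, the semigroup property gives
$$\int V^2=\frac1{S^2}\iint_{A^2}\iint_{\mathbb R_+^2}e^{-\alpha(t+t')}\varphi_{t+t'}(\boldsymbol x-\boldsymbol x')\,\varphi_{t+t'}\big(\gamma(\boldsymbol x)-\gamma(\boldsymbol x')+u(t-t')\big).$$
Change variables to $t+t'$ and $t-t'$, with Jacobian $1/2$. The integral over $t-t'$ is at most $1/u$, and the integral over $\boldsymbol x'$ is then at most $1$. Hence $\int V^2\le1/(2Su\alpha)$. Cauchy–Schwarz gives $\alpha\mathbb EO\le\sqrt{\alpha\lambda/(2u)}$, which completes (13).

On $\{\tau>T\}$ we have $L_T\le O$, and so $1\le e^{-aL_T}+aO$. Choose $a=\alpha(2\alpha t_0)^{-1/3}$. Lemma 3 and (13) yield
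$$\mathbb E[1-e^{-\alpha\tau}]=\mathbb P(\tau>T)\le\sqrt{\frac\alpha a}+\frac a\alpha\sqrt{\frac{\alpha t_0}2}=\frac32(2\alpha t_0)^{1/6}\le(23\alpha t_0)^{1/6}.$$
Finally, use Frullani's integral and split it at $\alpha t_0=1/23$ and $\alpha t_0=1$:
$$\mathbb E\log\Big(1+\frac\tau{t_0}\Big)=\int_0^\infty\mathbb E[1-e^{-\alpha\tau}]\,e^{-\alpha t_0}\frac{d\alpha}\alpha\le6+\log23+e^{-1}<10.\qquad∎$$

## V. Bounds on the Capacity in Every Dimension

### A. Comparison with Parallel Plates

We convert Lemma 4 into an achievable rate by decoding with a mixture of Gaussians.

**Theorem 3 (Lower Bound for Arbitrary Shapes).** *Let $u\ge0$, let $\Omega\subset\mathbb R^{d+1}$ be bounded and open, and let $K\subset\Omega$ be compact with cross-section $S>0$. With $\lambda$ as in (11),*
$$C(K,\Omega)\ge\log S-\tfrac d2\log\min\{\lambda^2,\lambda/u\}-12d\ge\log S-h_d(u,\lambda)-11d. \tag{14}$$

*Proof.* Use the input (12). The first $d$ coordinates of the output are $\boldsymbol X+\boldsymbol N$, where $\boldsymbol N=\boldsymbol B_\tau$ need not be independent of $\boldsymbol X$. The Robbins–Siegmund process [16]
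$$(1+t/t_0)^{-d/2}\exp\frac{\|\boldsymbol B_t\|^2}{2(t_0+t)}$$
is a positive martingale starting at $1$. Optional stopping, Jensen's inequality and Lemma 4 give
$$\mathbb E\frac{\|\boldsymbol N\|^2}{t_0+\tau}\le10d. \tag{15}$$

For any probability density $w$ on $\mathbb R^d$, nonnegativity of relative entropy implies
$$C\ge I(\boldsymbol X;\boldsymbol X+\boldsymbol N)\ge\log S+\mathbb E\log w(\boldsymbol N).$$
Choose
$$w=\sum_{j\ge0}\frac1{11}\Big(\frac{10}{11}\Big)^j\varphi_{10t_0e^{j+1}}.$$
We bound $w(\boldsymbol N)$ below by its term of index $J=\lfloor\log(1+\tau/t_0)\rfloor$. We have $\mathbb EJ\le10$, and that term has variance at least $10(t_0+\tau)$. By (15),
$$\begin{aligned}-\mathbb E\log w(\boldsymbol N)&\le\log11+10\log\tfrac{11}{10}+\tfrac d2\big(\log(20\pi t_0)+11\big)+\tfrac d2\\&\le\tfrac d2\log t_0+8.1d+3.4.\end{aligned}$$
This proves the first inequality in (14). The second follows from (1). ∎

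### B. Comparison with Concentric Balls

**Corollary 2 (Approximate Extremality of Balls).** *Let $u=0$, let $\Omega\subset\mathbb R^{\mathrm D}$ be bounded and open, and let $K\subset\Omega$ be compact with $|K|/|\Omega|=\rho^{\mathrm D}>0$. There is a constant $c_{\mathrm D}$, depending only on $\mathrm D$, such that*
$$C(K,\Omega)\ge\max\Big\{C^\circ_{\mathrm D}(\rho)-c_{\mathrm D},\ \frac{\mathrm D\rho^2}{2(1+2\pi\mathrm D\rho^2)}\Big\}. \tag{16}$$
*For fixed $\mathrm D$, the infimum of $C/C^\circ_{\mathrm D}(\rho)$ over these pairs tends to $1$ both as $\rho\to0$ and as $\rho\to1$.*

*Proof.* By the Loomis–Whitney inequality, we can choose the last axis so that $S^{\mathrm D}\ge|K|^d$. Then (14) gives
$$C\ge d\log\frac{\rho^{\mathrm D}}{1-\rho^{\mathrm D}}-12d. \tag{17}$$
Also $C^\circ_{\mathrm D}(\rho)\le\log\max P_{\mathbf x}\le\log2-d\log(1-\rho)$. Since $1-\rho^{\mathrm D}\le\mathrm D(1-\rho)$, the first bound in (16) follows for $\rho\ge1/2$. For $\rho<1/2$ it follows from $C\ge0$.

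For the second bound, place the origin in $K$, and let $R$ be the radius of a ball of volume $|\Omega|$. Take $\Theta$ uniform on the unit sphere, and let $\mathbf X_0$ maximize $\langle\mathbf x,\Theta\rangle$ over $K$. The maximizer is almost surely unique. Put $\beta=\mathbb E\langle\mathbf X_0,\Theta\rangle$.

Urysohn's mean-width inequality gives $\beta\ge\rho R$. For every $\mathbf x\in K$ we also have
$$\beta\ge\mathbb E\langle\mathbf x,\Theta\rangle_+\ge\|\mathbf x\|/\sqrt{2\pi\mathrm D}.$$
Talenti's comparison [17] gives $\mathbb E\tau\le R^2/\mathrm D$ from any starting point. By optional stopping,
$$\mathbb E\langle\mathbf Y,\Theta\rangle=\beta,\qquad\mathbb E\|\mathbf Y\|^2\le2\pi\mathrm D\beta^2+R^2.$$
Since $\mathbb Ee^{\langle\mathbf y,\Theta\rangle}\le e^{\|\mathbf y\|^2/(2\mathrm D)}$, the Donsker–Varadhan inequality yields
$$C\ge I(\Theta;\mathbf Y)\ge\sup_{t>0}\Big(t\beta-\frac{t^2\,\mathbb E\|\mathbf Y\|^2}{2\mathrm D}\Big)\ge\frac{\mathrm D\beta^2}{2(R^2+2\pi\mathrm D\beta^2)}.$$
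The last expression increases with $\beta$, which proves (16).

Expanding (2) gives $C^\circ_{\mathrm D}(\rho)\sim\mathrm D\rho^2/2$ as $\rho\to0$. By (17), $C^\circ_{\mathrm D}(\rho)\to\infty$ as $\rho\to1$. Both limits follow. ∎

## VI. Numerical Results

Table I evaluates the inner bounds in (9). Each column applies to every pair $(K,\Omega)$ covered by Theorem 2 that has the stated electrostatic capacity.

**Table I. Bounds on $C$ in bits per molecule**

| $\kappa$ | $\pi$ | $2\pi$ | $4\pi$ | $40\pi$ |
|---|---|---|---|---|
| Lower bound (attained by disks) | 0.027 | 0.210 | 0.662 | 3.39 |
| Upper bound | 0.104 | 0.693 | 1.652 | 4.97 |

The gap never exceeds $\log_2\pi<1.66$ bits. Corollary 1 has an equally direct reading: in its setting, a transmitter occupying half of the fluid area supports at least one bit per molecule.

## VII. Conclusion and Future Work

### A. Summary and Conclusion

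At zero drift, concentric disks have the least FAP capacity among bounded planar geometries with given areas and a receiver of zero area. The proof builds an electrostatic test function from the optimal output law. In every dimension and for every constant drift, the parallel-plate formula remains a lower bound for bounded geometries, up to $11d$ nats.

### B. Potential Applications and Future Work

These results guarantee a rate when the shapes of the devices are unknown, since they need only volumes and a cross-section. The constant in Theorem 3 has not been optimized, so that bound is informative only for large apertures. We conjecture that $c_{\mathrm D}$ in Corollary 2 can be taken to be zero in every dimension. We have proved this only in the plane, under the assumption $|\partial\Omega|=0$.

## Appendix A: Proof of Lemma 1

Let $\mathcal H$ be the union of the open holes, and let $\widehat\Omega$ be the interior of $\Gamma_0$. Orient each $\Gamma_j$, $j\ge1$, as the boundary of its hole. By (4), the form $-\partial_nv\,ds$ has zero integral on each of these curves. It therefore equals $d\psi$ along them for some $\psi\in C^\infty(\mathbb R^2)$.

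Let $\phi$ be Lipschitz on the closure of $\widehat\Omega$, with $\phi=1$ on $K$ and $\phi=0$ on $\Gamma_0$. Choose a smooth cutoff $\eta$ equal to $1$ near $\overline{\mathcal H}$ and to $0$ near $K\cup\Gamma_0$. Apply (4) to $(1-\eta)\phi$, Green's formula to $\eta\phi$, and Stokes' theorem in the holes. This gives
$$\kappa=\int_\Omega\nabla v\cdot\nabla\phi-\sum_{j\ge1}\int_{\Gamma_j}\phi\,\partial_nv\,ds=\int_\Omega\nabla v\cdot\nabla\phi+\int_{\mathcal H}d\phi\wedge d\psi. \tag{18}$$

Choose a smooth function $\chi$ that is positive on $\mathcal H$ and zero elsewhere. Consider the Riemannian metrics
$$\mathfrak g_N=dx^2+dy^2+N^2\chi^2\,d\psi^2,$$
which are Euclidean on $\Omega$. The Dirichlet energy of $\psi$ over the holes in the metric $\mathfrak g_N$ is
$$\varepsilon_N=\int_{\mathcal H}\frac{|\nabla\psi|^2}{\sqrt{1+N^2\chi^2|\nabla\psi|^2}}\,dx\,dy.$$
By dominated convergence, $\varepsilon_N\to0$. Applying Cauchy–Schwarz to (18) in this metric gives
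$$\kappa^2\le(\kappa+\varepsilon_N)\int_{\widehat\Omega}|d\phi|_{\mathfrak g_N}^2\,dA_{\mathfrak g_N}.$$

By the existence of isothermal coordinates and the Riemann mapping theorem, there is a conformal diffeomorphism $F:(\widehat\Omega,\mathfrak g_N)\to\mathbb D$. Since $\Gamma_0$ is smooth, it extends to a diffeomorphism of the closures. It is conformal in the ordinary sense on $\Omega$.

Dirichlet energy is conformally invariant. For $\kappa>0$ we thus obtain $\operatorname{cap}(F(K),\mathbb D)\ge\kappa^2/(\kappa+\varepsilon_N)$, and a large $N$ proves the lemma. For $\kappa=0$, any $N$ suffices. ∎

## Appendix B: Proof of Inequality (10)

The argument follows Baernstein's method for univalent functions in an annulus [14].

Fix $x\in K$. Let $g$ be the Green's function of $\mathbb D$, normalized by $-\Delta g=2\pi\delta_x$ and written in the coordinates $(\theta,y)$. The normal-derivative formula for the FAP density gives $\omega_x=pQ$, where $p=\partial_yg(\cdot,0)$. The mean of $g(\cdot,y)$ is linear in $y$, so it equals $y$. Define
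$$g^\star(\theta,y)=\sup_{|E|=2\theta}\int_Eg(\theta',y)\,d\theta',\qquad0\le\theta\le\pi.$$
Baernstein's theorem [14, Theorem A] says that the star function of a subharmonic function is subharmonic. Thus $g^\star$ is subharmonic on $(0,\pi)\times(0,b)$. It is continuous on $[0,\pi]\times[0,b)$.

Fix $c\in(0,b)$. If $g(\cdot,c)$ is constant, then $g=y$ and $p=1$, and (10) is immediate. Otherwise $g(\cdot,c)$ is analytic with finite level sets. The supremum defining $g^\star(\theta,c)$ is then attained on a set $E=\{g(\cdot,c)>t\}$.

The curve $y=c$ bounds a Jordan domain $\mathcal J$ containing $x$. Let $\Psi$ be smooth and convex, with $0\le\Psi'\le1$ and $\Psi'=1$ near $+\infty$. Green's formula gives
$$\int_0^{2\pi}\Psi'(g)\,\partial_yg\,\big|_{y=c}\,d\theta=2\pi-\int_{\mathcal J}\Psi''(g)|\nabla g|^2\le2\pi.$$
Letting $\Psi'\to\mathbf 1_{(t,\infty)}$ yields $\int_E\partial_yg(\cdot,c)\le2\pi$. Consequently, as $\delta\downarrow0$,
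$$g^\star(\theta,c-\delta)\ge\int_Eg(\cdot,c-\delta)\ge g^\star(\theta,c)-2\pi\delta-o(\delta). \tag{19}$$

We compare $g^\star$ with
$$M(\theta,y)=2\theta y+4\sum_{n\ge1}\frac{\sin n\theta\,\sinh ny}{n^2\cosh nc}.$$
This function is continuous on $[0,\pi]\times[0,c]$ and harmonic inside. It equals $g^\star$ on the sides $\theta=0$, $\theta=\pi$ and $y=0$. For $0<\theta<\pi$, Abel's theorem gives
$$\lim_{y\uparrow c}\partial_yM=2\theta+4\sum_{n\ge1}\frac{\sin n\theta}n=2\pi.$$

By (19), for each $\varepsilon>0$ the subharmonic function $g^\star-M-\varepsilon y$ has no maximum on the open top side. It is nonpositive on the other three sides. The maximum principle and $\varepsilon\downarrow0$ give $g^\star\le M$.

Divide by $y$, let $y\downarrow0$, and then let $c\uparrow b$. We obtain
$$\int_Ep\le\int_{-\theta}^\theta p_0\qquad\text{whenever }|E|=2\theta.$$
Both $p$ and $p_0$ have integral $2\pi$, so $p_0$ majorizes $p$. The Hardy–Littlewood–Pólya inequality for the convex function $t\log t$ proves (10). ∎

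## Appendix C: The Equality Case in Corollary 1

Concentric disks give equality by (2). Conversely, suppose that equality holds in (7) for a smooth domain. Then equality holds throughout (8), so $E=(|K|,|\Omega|)$ up to a null set.

Since $|E|=|\Omega\setminus K|$, we have $0<v<1$ almost everywhere in $\Omega\setminus K$, and hence everywhere there by harmonicity. Since $v^\#$ vanishes beyond $|\Omega|$, every $c_j$ is zero. If there were a hole, Hopf's lemma would give nonzero flux through its boundary, contradicting (4). Thus there are no holes.

Equality in Cauchy–Schwarz makes $(v^\#)'$ a nonzero multiple of $1/a$ on $E$. Equality also holds in the Pólya–Szegő inequality. The Brothers–Ziemer theorem [18] says that $v$ is then a translate of its radial rearrangement $v^*$, provided $\{0<v^*<1,\ \nabla v^*=0\}$ is null. We have just verified this condition.

Therefore $\Omega$ is a disk, and $K$ agrees almost everywhere with a concentric closed disk. Being closed, $K$ contains that disk. Normalize the radii to $1$ and $\rho$. The uniform input on $|z|=\rho$ achieves $C=-\log(1-\rho^2)$, so it is optimal. Lemma 2 with $f=1$ now gives $K\subset\{|z|\le\rho\}$. ∎
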